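\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ha}{\hat a}
\newcommand{\hc}{\hat c}
\newcommand{\hal}{\hat\alpha}
\newcommand{\hga}{\hat\gamma}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{The convergence region of a four-parameter primal-dual scheme
for monotone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
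\maketitle

\begin{abstract}
We study the primal-dual scheme of Banert, Ringh, Adler, Karlsson and
\"Oktem, which has two relaxation and two extrapolation parameters. They
proved convergence for a two-parameter subfamily. We show that the scheme
solves all solvable monotone inclusions, for sufficiently small steps, if and
only if the relaxation parameters lie in $(0,2)$ and the four parameters
satisfy one equation. For every member of this three-parameter family we
determine the exact step-size threshold. It is the value of a variational
problem, which we reduce to a maximization in one variable on a large explicit
set of parameters. On the original subfamily it is given by the smallest disc
containing a certain triangle, and it exceeds the original bound by an
unbounded factor. Without relaxation, the best threshold over all
extrapolations is $(3+2\sqrt2)/4$, which is larger than the constant $4/3$ of
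the Chambolle--Pock method.
\end{abstract}

\section{Introduction}
The optimality conditions of many nonsmooth convex problems, in particular
those of variational imaging, ask for a pair $(\bar x,\bar y)\in\cX\times\cY$
with
\begin{equation}\label{eq:problem}
  L\bar x\in B^{-1}\bar y\quad\text{and}\quad -L^*\bar y\in A\bar x .
\end{equation}
Here $A$ and $B$ are maximally monotone operators on real Hilbert spaces $\cX$
and $\cY$, and $L\colon\cX\to\cY$ is linear and bounded. Splitting methods
solve \eqref{eq:problem} using $L$, $L^*$ and resolvents with step sizes
$\tau$ and $\sigma$.

Banert, Ringh, Adler, Karlsson and \"Oktem \cite{BRAKO} proposed to learn the
parameters of such a method from data, while restricting the search to
parameters for which convergence is guaranteed. Their fixed-point analysis
leads to a scheme with four parameters besides $\sigma$ and $\tau$. Their main
theorem fixes two of the four and bounds $\sigma\tau\norm L^2$ in terms of the
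other two, and they ask whether more parameters can be left free. The objective
of this paper is to find the largest possible search space: all admissible
parameters, and for each of them the exact threshold for
$\sigma\tau\norm L^2$.

Most related work concerns the Chambolle--Pock method \cite{CP} and its relaxed
version \cite{Condat,Vu}, both of which belong to the scheme. For convex
optimization, the classical bound $\sigma\tau\norm L^2<1$ was raised to $4/3$
in \cite{HMXY,LY}. The sharp bound $4/(1+2\theta)$ for an extrapolation
parameter $\theta>1/2$ was found in \cite{BUG}, smaller $\theta$ were treated
in \cite{Upadhyaya}, and a doubly relaxed variant was derived in \cite{NAG}.
A symmetric variant for saddle point problems is studied in \cite{MLZ}. For
monotone inclusions, Chang, Yang, Bai and Cao \cite{CYBC} designed a different
method with two relaxation parameters $a,c$ and a correction step, which
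converges for $\sigma\tau\norm L^2<(2-a)(2-c)$. We shall see that the method of
\cite{BRAKO} always admits steps at least this large.

Our technique comes from control theory. We combine monotonicity inequalities
between different iterates by multipliers of O'Shea--Zames--Falb type \cite{ZF}
and evaluate them in the frequency domain, as in the theory of integral
quadratic constraints \cite{MR,LRP}. Inequalities between consecutive iterates
also underlie \cite{BUG}. That a multiplier test can become exact when the
dimension is unrestricted was shown by Kharitenko and Scherer \cite{KS} for
slope-restricted nonlinearities, and planar counterexamples to splitting
methods were used by Ryu \cite{Ryu}. Here we have to treat set-valued
operators, nonunique solutions and a frequency condition that degenerates at
zero, and then solve the resulting optimization over multipliers.

The paper is organized as follows. Section~\ref{sec:background} recalls some
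monotone operator theory and the scheme. In Section~\ref{sec:main} we state and
prove the results, and Section~\ref{sec:convex} specializes them to convex
optimization. Section~\ref{sec:conclusions} lists what remains open.

\section{Background}\label{sec:background}
\subsection{Fundamental notions}
We write $J^\tau_A=(\mathrm{Id}+\tau A)^{-1}$ and use the following facts from
\cite[Theorem~20.21, Proposition~20.38, Corollary~25.5, Lemma~2.47]{BC}.
\begin{enumerate}[(F1)]
\item Every monotone operator has a maximally monotone extension.
\item The graph of a maximally monotone operator is sequentially closed in the
  weak$\times$strong topology.
\item The sum of two maximally monotone operators is maximally monotone if the
  domain of one meets the interior of the domain of the other.
\item If the distance from a sequence to each point of a nonempty set
  converges, and all its weak sequential cluster points lie in the set, then
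  the sequence converges weakly to a point of the set.
\end{enumerate}
Complex inner products are conjugate-linear in the first argument.

\subsection{The primal-dual scheme}
Let $a,c,\alpha,\gamma\in\R$ and $\sigma,\tau>0$. From starting points
$x_0,x_1,p_0\in\cX$ and $y_1\in\cY$, compute for $n\ge1$
\begin{equation}\label{eq:scheme}
\begin{aligned}
 q_n&=J^\sigma_{B^{-1}}\bigl(y_n+\sigma L(x_{n-1}+\gamma(p_{n-1}-x_{n-1}))\bigr),
 & y_{n+1}&=y_n+a(q_n-y_n),\\
 p_n&=J^\tau_A\bigl(x_n-\tau L^*(y_n+\alpha(q_n-y_n))\bigr),
 & x_{n+1}&=x_n+c(p_n-x_n).
\end{aligned}
\end{equation}
In \cite{BRAKO}, $(a,c,\alpha,\gamma)$ is called
$(a_{21},c_{21},a_{11},c_{11})$. We call the scheme \emph{convergent at level}
$s>0$ if $(x_n,y_n)$ converges weakly to a solution for every solvable problem
\eqref{eq:problem}, all step sizes with $\sigma\tau\norm L^2\le s$, and all
starting points. Theorem~3.1 of \cite{BRAKO} shows this for $a,c\in(0,2)$ and
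\begin{equation}\label{eq:old}
 \alpha=a,\qquad \gamma=1+\frac ca,\qquad
 s<\frac{a^2(2-a)(2-c)}{(a+c-ac)^2}.
\end{equation}

\section{The family of convergent solvers}\label{sec:main}
The admissible parameters turn out to be those with
\begin{equation}\label{eq:admissible}
 0<a<2,\qquad 0<c<2,\qquad \frac{\alpha-1}{a}+\frac{\gamma-1}{c}=1 .
\end{equation}
To describe the threshold, define the following functions of $\omega\in\R$:
$z=e^{i\omega}$, $\zeta_j=\sin^2(j\omega/2)$, $\zeta=\zeta_1$, and
\[
 U=\Bigl(1+\frac{\bar z-1}{c}\Bigr)\Bigl(1+\frac{\alpha(z-1)}{a}\Bigr),\qquad
 V=z\Bigl(1+\frac{z-1}{a}\Bigr)\Bigl(1+\frac{\gamma(\bar z-1)}{c}\Bigr).
\]
A \emph{multiplier} is a finite sum $1+\sum_{j\ge1}m_j\zeta_j$ with $m_j\ge0$.
With $\psi$ and $\chi$ ranging over all multipliers, put
\begin{equation}\label{eq:Gamma}
 \Gamma=\inf_{\psi,\chi}\ \sup_{0<\omega\le\pi}
   \frac{|\psi U-\chi V|^2}{\psi\chi\,\zeta^2},\qquad
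 \Gamma_0=\sup_{0<\omega\le\pi}\frac{2(|UV|-\re\bar UV)}{\zeta^2},
\end{equation}
and
\[
 \Theta=\frac{16(2-a)(2-c)}{a^2c^2},\qquad
 s^*=\frac\Theta\Gamma,\qquad s_0=\frac{\Theta}{\Gamma_0}.
\]

\begin{theorem}\label{thm:main}
If \eqref{eq:admissible} fails, then \eqref{eq:scheme} is not convergent at any
level. If \eqref{eq:admissible} holds, then
\begin{equation}\label{eq:bounds}
 0<\frac{(2-a)(2-c)}{(|\alpha-a|+|\gamma-c|)^2}\le s^*\le s_0<\infty,
\end{equation}
and the following statements are true.
\begin{enumerate}[(a)]
\item Let \eqref{eq:problem} be solvable and $\sigma\tau\norm L^2<s^*$. Then
  $\sum_n(\norm{p_n-x_n}^2+\norm{q_n-y_n}^2)<\infty$, and $(x_n,y_n)$ converges
  weakly to a solution $(\bar x,\bar y)$. If $A$ is strongly monotone, then
  $\sum_n\norm{p_n-\bar x}^2<\infty$. If $B^{-1}$ is strongly monotone, then
  $\sum_n\norm{q_n-\bar y}^2<\infty$.
\item For every $s>s^*$ there are a solvable problem, step sizes with
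  $\sigma\tau\norm L^2=s$, and starting points for which $(x_n,y_n)$ is
  unbounded.
\end{enumerate}
\end{theorem}

The second theorem removes the optimization over multipliers.

\begin{theorem}\label{thm:explicit}
Assume \eqref{eq:admissible} and at least one of the conditions
\begin{equation}\label{eq:cases}
 \alpha\le a,\qquad \gamma\le c,\qquad a=c,\qquad \max\{a,c\}\le1 .
\end{equation}
Then $s^*=s_0$, and \eqref{eq:scheme} is convergent at level $s$ if and only if
$s<s_0$.
\end{theorem}

Some condition like \eqref{eq:cases} is needed, see Proposition~\ref{prop:gap}.
The following corollary is the sharp form of \eqref{eq:old}.

\begin{corollary}\label{cor:triangle}
Let $a,c\in(0,2)$, $\alpha=a$, $\gamma=1+c/a$ and $d=a+c-ac$. Then $a,c,d$ are
the side lengths of a triangle. If $\Delta$ is the diameter of the smallest
disc containing it, then \eqref{eq:scheme} is convergent at level $s$ if and
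only if
\[
 s<\frac{\Delta^2(2-a)(2-c)}{d^2}=
 \begin{cases}
  \dfrac{\max\{a,c,d\}^2(2-a)(2-c)}{d^2}&\text{if the triangle is obtuse},\\[2ex]
  \dfrac{4}{2a+2c-ac}&\text{otherwise}.
 \end{cases}
\]
\end{corollary}

Thus the factor $a^2$ in \eqref{eq:old} is replaced by $\Delta^2$, and
\eqref{eq:old} is sharp precisely when $a^2\ge c^2+d^2$. For $a=1/2$ and
$c=3/2$ the bound grows from $0.12$ to $1.08$. For fixed $c$ the gain tends to
infinity as $a\to0$.

The additional parameter is useful even without relaxation. For $a=c=1$, the
admissible schemes are
\begin{equation}\label{eq:unrelaxed}
\begin{aligned}
 y_{n+1}&=J^\sigma_{B^{-1}}\bigl(y_n+\sigma L(x_n+\theta(x_n-x_{n-1}))\bigr),\\
 x_{n+1}&=J^\tau_A\bigl(x_n-\tau L^*(y_{n+1}+(1-\theta)(y_{n+1}-y_n))\bigr),
\end{aligned}
\qquad\theta\in\R,
\end{equation}
and $\theta=1$ is the Chambolle--Pock method, whose threshold is $4/3$.

\begin{corollary}\label{cor:unrelaxed}
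For $\theta=\frac12\bigl(1+\sqrt{7-4\sqrt2}\bigr)\approx1.079$, the scheme
\eqref{eq:unrelaxed} is convergent at every level
$s<(3+2\sqrt2)/4\approx1.457$. For no $\theta$ is it convergent at the level
$(3+2\sqrt2)/4$.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:main}}
We first derive an energy identity whose remainder depends only on the
increments of the iterates (Lemma~\ref{lem:energy}). The remainder need not be
nonnegative, but multipliers control its sum
(Proposition~\ref{prop:summable}). For the converse we construct rotating
orbits (Lemma~\ref{lem:rotation}) and superpositions of such orbits
(Proposition~\ref{prop:diverge}).

Replacing $x$ by $x/\sqrt\tau$, $y$ by $y/\sqrt\sigma$, $A$ by
$\sqrt\tau A(\sqrt\tau\,\cdot)$, $B^{-1}$ by
$\sqrt\sigma B^{-1}(\sqrt\sigma\,\cdot)$ and $L$ by $K=\sqrt{\sigma\tau}L$, we
may assume $\sigma=\tau=1$. Dropping the first step, we may also assume
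$x_1=x_0+c(p_0-x_0)$. Let $a,c\in(0,2)$. For any sequences $(x_n)$, $(y_n)$, put
$d_n=x_{n+1}-x_n$, $e_n=y_{n+1}-y_n$ and
\begin{equation}\label{eq:graph}
\begin{aligned}
 p_n&=x_n+\tfrac1cd_n,& u_n&=-\tfrac1cd_n-K^*\bigl(y_n+\tfrac\alpha ae_n\bigr),\\
 q_n&=y_n+\tfrac1ae_n,& v_n&=-\tfrac1ae_n+K\bigl(x_{n-1}+\tfrac\gamma cd_{n-1}\bigr).
\end{aligned}
\end{equation}
Then \eqref{eq:scheme} is equivalent to $u_n\in Ap_n$ and $v_n\in B^{-1}q_n$
for all $n\ge1$. We abbreviate
\begin{gather*}
 \ha=\frac2a-1,\quad \hc=\frac2c-1,\quad \hal=\frac{2\alpha}a-1,\quad
 \hga=\frac{2\gamma}c-1,\quad h_a=\frac{2-a}{2a^2},\quad h_c=\frac{2-c}{2c^2},\\
 M=\frac{4(\alpha-a)}{ac}=(\hc+1)(\hal-1),\qquad
 N=\frac{4(\gamma-c)}{ac}=(\ha+1)(\hga-1).
\end{gather*}
Note that $\Theta=64h_ah_c$. Since $|z-1|^2=2-z-\bar z=4\zeta$,
\begin{equation}\label{eq:UV}
 U=1+\tfrac12(\hal-\hc)(z-1)+M\zeta,\qquad
 V=1+\tfrac12(2+\ha-\hga)(z-1)+N\zeta z .
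\end{equation}
The equation in \eqref{eq:admissible} reads $\hal+\hga=\ha+\hc+2$. When it
holds, we put
\[
 k=\hal-\hc-1=\ha+1-\hga,\qquad Z=1+\tfrac12(1+k)(z-1),
\]
and \eqref{eq:UV} gives
\begin{equation}\label{eq:T}
 T(\psi,\chi):=\frac{\psi U-\chi V}{\zeta}
 =\frac{\psi-\chi}{\zeta}\,Z+M\psi-Nz\chi .
\end{equation}

\begin{lemma}\label{lem:bounds}
Under \eqref{eq:admissible}, the inequalities \eqref{eq:bounds} hold, and the
supremum defining $\Gamma_0$ is attained.
\end{lemma}
\begin{proof}
We have
\begin{equation}\label{eq:pointwise}
 \inf_{\rho>0}\frac{|\rho U-V|^2}{\rho}=2(|UV|-\re\bar UV),
\end{equation}
so $\Gamma_0\le\Gamma$. The choice $\psi=\chi=1$ in \eqref{eq:T} gives
$\Gamma\le(|M|+|N|)^2$. Next,
\begin{equation}\label{eq:product}
 \bar UV=\prod_{\lambda}\Bigl(\cos\frac\omega2+i\lambda\sin\frac\omega2\Bigr),
 \qquad\lambda\text{ running through }\ha,\hc,1,1,-\hal,-\hga .
\end{equation}
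The argument $\sum_\lambda\arctan(\lambda\tan\frac\omega2)$ of this product
vanishes at $0$ and has a limit of at least $\pi$ as $\omega\uparrow\pi$. Hence
$\Gamma_0>0$, which proves \eqref{eq:bounds}. Finally, taking
$\rho=1+(N-M)\zeta$ in \eqref{eq:pointwise} and using \eqref{eq:T}, we see that
the quotient defining $\Gamma_0$ tends to $0$ as $\omega\to0$. Its supremum is
therefore attained.
\end{proof}

\subsubsection{Convergence analysis}
\begin{lemma}\label{lem:energy}
Assume \eqref{eq:admissible}. For arbitrary sequences related by
\eqref{eq:graph}, let $\xi_n=(\frac1{2c}\norm{x_n}^2+\frac1{2a}\norm{y_n}^2)^{1/2}$
and
\begin{align*}
 Q_n&=\xi_n^2-\frac{\gamma-c-1}{c}\ip{Kx_n}{y_n}
      +\frac{\gamma-c}{c}\ip{Kd_{n-1}}{y_n},\\
 R_n&=h_c\norm{d_n}^2+h_a\norm{e_n}^2+\frac M4\ip{Kd_n}{e_n}
      -\frac N4\ip{Kd_{n-1}}{e_n}.
\end{align*}
Then $\ip{p_n}{u_n}+\ip{q_n}{v_n}=Q_n-Q_{n+1}-R_n$.
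\end{lemma}
\begin{proof}
The terms on the left that do not contain $K$ add up to
$\xi_n^2-\xi_{n+1}^2-h_c\norm{d_n}^2-h_a\norm{e_n}^2$. With
$\lambda=\alpha/a-1$ and $\lambda'=\gamma/c-1$, the other terms are
\begin{align*}
 &\ip{K(x_n+\lambda'd_{n-1})}{y_n+\tfrac1ae_n}
   -\ip{K(x_n+\tfrac1cd_n)}{y_{n+1}+\lambda e_n}\\
 &\quad=(\tfrac1a-1-\lambda)\ip{Kx_n}{e_n}-\tfrac1c\ip{Kd_n}{y_{n+1}}
   +\lambda'\ip{Kd_{n-1}}{y_n}
   -\tfrac M4\ip{Kd_n}{e_n}+\tfrac N4\ip{Kd_{n-1}}{e_n}.
\end{align*}
By \eqref{eq:admissible}, $\frac1a-1-\lambda=\lambda'-\frac1c$. It remains to
insert
$\ip{Kx_n}{e_n}=\ip{Kx_{n+1}}{y_{n+1}}-\ip{Kx_n}{y_n}-\ip{Kd_n}{y_{n+1}}$.
\end{proof}

We also need \eqref{eq:graph} for a single frequency
$\omega\notin2\pi\mathbb Z$. In the complexified spaces, let $x_n=z^nX$,
$y_n=z^nY$, $D=(z-1)X$ and $E=(z-1)Y$. Each sequence in \eqref{eq:graph} is
then $z^n$ times its value at $n=0$, and substitution gives, for all $\alpha$
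and $\gamma$,
\begin{equation}\label{eq:fg}
\begin{aligned}
 f(\omega;D,E)&:=\re\ip{p_0}{u_0}=-h_c\norm D^2-\frac{\re(U\ip{KD}{E})}{4\zeta},\\
 g(\omega;D,E)&:=\re\ip{q_0}{v_0}=-h_a\norm E^2+\frac{\re(V\ip{KD}{E})}{4\zeta}.
\end{aligned}
\end{equation}
In particular,
\begin{equation}\label{eq:form}
 -(\psi f+\chi g)=h_c\psi\norm D^2+h_a\chi\norm E^2
 +\tfrac14\re\bigl(T(\psi,\chi)\ip{KD}{E}\bigr).
\end{equation}

Now consider an orbit of \eqref{eq:scheme} and a solution $(\bar x,\bar y)$.
Passing to $A(\cdot+\bar x)+K^*\bar y$ and $B^{-1}(\cdot+\bar y)-K\bar x$
translates the orbit and moves this solution to the origin, so that $0\in A0$
and $0\in B^{-1}0$. Write $w_n=(d_n,e_n)$, with $e_0=0$, and
$r_n=\norm{w_{n-1}}+\norm{w_n}$. The numbers $\ip{p_n}{u_n}$ and
$\ip{q_n}{v_n}$ are nonnegative. Up to errors $O(r_n(\xi_n+r_n))$, they equal
$-\ip{Kx_n}{y_n}$ and $\ip{Kx_n}{y_n}$, respectively. Hence $\ip{Kx_n}{y_n}$ is
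itself of this order, and
\begin{equation}\label{eq:Qxi}
 |Q_n-\xi_n^2|\le Cr_n(\xi_n+r_n).
\end{equation}
Here and in the next proof, $C$ denotes constants that do not depend on $A$,
$B$ or the orbit.

\begin{proposition}\label{prop:summable}
Under the assumptions of Theorem~\ref{thm:main}(a),
$\sum_n\norm{w_n}^2<\infty$.
\end{proposition}
\begin{proof}
Choose $J\ge1$, multipliers $\psi=1+\sum_{j\le J}m_j\zeta_j$ and
$\chi=1+\sum_{j\le J}m_j'\zeta_j$, and a number $\Lambda$ with
$|T(\psi,\chi)|^2\le\Lambda\psi\chi$ and $\Lambda\norm K^2<\Theta$. Let
\[
 S_n=R_n-\frac14\sum_{j=1}^J\Bigl(m_j\ip{p_{n+j}-p_n}{u_{n+j}-u_n}
   +m_j'\ip{q_{n+j}-q_n}{v_{n+j}-v_n}\Bigr).
\]
Monotonicity and Lemma~\ref{lem:energy} give $S_n\le R_n\le Q_n-Q_{n+1}$.

By \eqref{eq:graph}, $S_n$ is a fixed continuous quadratic form in
$w_{n-1},\dots,w_{n+J}$. Evaluate it on an arbitrary finitely supported
sequence $(w_n)_{n\in\mathbb Z}$, and let $D(\omega)=\sum_nd_nz^{-n}$ and
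$E(\omega)=\sum_ne_nz^{-n}$. In Parseval's identity, the integrand belonging to
$\sum_nR_n$ is $-f-g$, because $T(1,1)=M-Nz$. The integrand belonging to
$\sum_n\ip{p_{n+j}-p_n}{u_{n+j}-u_n}$ is $|z^j-1|^2f=4\zeta_jf$, and similarly
for $q$, $v$ and $g$. By \eqref{eq:form} and $\psi,\chi\ge1$,
\[
 \sum_{n\in\mathbb Z}S_n=-\frac1{2\pi}\int_{-\pi}^\pi(\psi f+\chi g)\,d\omega
 \ge\delta\sum_{n\in\mathbb Z}\norm{w_n}^2,
 \qquad \delta=\Bigl(1-\sqrt{\Lambda\norm K^2/\Theta}\Bigr)\min\{h_a,h_c\}>0.
\]
Apply this to the increments $w_1,\dots,w_l$ of the orbit, extended by zero,
where $l>J+1$. The truncation does not change $S_n$ for $2\le n\le l-J$, so
\begin{equation}\label{eq:truncated}
 \delta\sum_{n=1}^l\norm{w_n}^2\le Q_1-Q_{l+1}
 +C\sum_{n=0}^{J+1}\norm{w_n}^2+C\sum_{n=l-J}^{l+J}\norm{w_n}^2 .
\end{equation}

Suppose first that the orbit is bounded. Then the right-hand side of
\eqref{eq:truncated} is bounded in $l$, so $w_n\to0$, and \eqref{eq:Qxi} gives
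$\liminf Q_n\ge0$. Letting $l\to\infty$, we obtain
\begin{equation}\label{eq:uniform}
 \delta\sum_{n\ge1}\norm{w_n}^2\le Q_1+C\sum_{n=0}^{J+1}\norm{w_n}^2 .
\end{equation}

For a general orbit, fix $l>J+1$. Add to $A$ and $B^{-1}$ the normal cones of
closed balls of positive radius about the origin that contain $p_1,\dots,p_l$
and $q_1,\dots,q_l$, respectively. The new operators are maximally monotone by
(F3), the origin is still a solution, and the first $l$ steps are unchanged.
The new orbit is bounded, because its resolvent values stay in the balls and
$|1-a|,|1-c|<1$. It thus satisfies \eqref{eq:uniform}, with the right-hand side
of the original orbit. Since $l$ is arbitrary, the original orbit satisfies
\eqref{eq:uniform} too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The first assertion is Proposition~\ref{prop:summable}. It implies $r_n\to0$
and $\sum_n|R_n|<\infty$. Since $Q_{n+1}\le Q_n+|R_n|$, the sequence $(Q_n)$ is
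bounded above. By \eqref{eq:Qxi}, $(\xi_n)$ is bounded and $Q_n-\xi_n^2\to0$.
Therefore $(Q_n)$ is also bounded below and converges, and so does $(\xi_n)$.
The solution placed at the origin was arbitrary. Hence the distance from
$(x_n,y_n)$ to each solution converges, in the Hilbert norm that defines
$\xi_n$.

The operator $(x,y)\mapsto(Ax+K^*y)\times(B^{-1}y-Kx)$ is maximally monotone by
(F3), and its zeros are the solutions. Its value at $(p_n,q_n)$ contains
$(u_n+K^*q_n,v_n-Kp_n)$, whose norm is $O(r_n)$. By (F2), every weak sequential
cluster point of $(x_n,y_n)$ is a solution, and (F4) gives weak convergence.
Finally, Lemma~\ref{lem:energy} shows that the nonnegative numbers
$\ip{p_n}{u_n}$ and $\ip{q_n}{v_n}$ are summable. This gives the assertions on
strongly monotone operators.
\end{proof}

\subsubsection{Nonconvergent orbits}
In the following constructions $\cX=\cY$ and $K=\sqrt s\,\mathrm{Id}$.

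\begin{lemma}\label{lem:rotation}
Let $a,c\in(0,2)$ and $\alpha,\gamma\in\R$. If
$2s(|UV|-\re\bar UV)\ge\Theta\zeta^2$ for some $\omega\in(0,\pi]$, then
\eqref{eq:scheme} is not convergent at level $s$.
\end{lemma}
\begin{proof}
Take $\cX=\C$, regarded as $\R^2$. The numbers $U,V$ are nonzero. If
$\vartheta\in(0,\pi]$ is the angle between them, the assumption reads
$s|UV|\sin^2(\vartheta/2)\ge16h_ah_c\zeta^2$. Choose $D,E\in\C$ such that
$D\bar E$ is the unit vector bisecting the angle between $-U$ and $V$. Then
\[
 f=-h_c|D|^2+\frac{\sqrt s\,|U|\sin(\vartheta/2)}{4\zeta},\qquad
 g=-\frac{h_a}{|D|^2}+\frac{\sqrt s\,|V|\sin(\vartheta/2)}{4\zeta}.
\]
Choose $|D|$ so that $f=0$. Then $g\ge0$. Let $x_n=z^nD/(z-1)$ and
$y_n=z^nE/(z-1)$. As $|1-a|,|1-c|<1$, we have $p_0,q_0\ne0$. Let $A$ and
$B^{-1}$ be multiplication by $u_0/p_0$ and $v_0/q_0$. These numbers have
nonnegative real parts, so the operators are maximally monotone. The origin is
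a solution, and $(x_n,y_n)$ is an orbit that does not converge.
\end{proof}

The separation argument below produces infinite series in place of
multipliers. The next lemma shows that this makes no difference.

\begin{lemma}\label{lem:approx}
Assume \eqref{eq:admissible}. Let $\psi_0$ and $\chi_0$ be functions of the
form $m_0+\sum_{j\ge1}m_j\zeta_j$ with nonnegative summable coefficients, not
both identically zero. If $|\psi_0U-\chi_0V|^2\le\Lambda\psi_0\chi_0\zeta^2$ on
$(0,\pi]$ for some $\Lambda>0$, then $\Gamma\le\Lambda$.
\end{lemma}
\begin{proof}
By symmetry and continuity, the inequality holds on $\R$. In particular
$\psi_0(0)=\chi_0(0)$. Fix $\Lambda'>\Lambda$.

\emph{Step 1: there are $\psi,\chi$ of the same form with $\psi(0)=\chi(0)>0$
and $|T(\psi,\chi)|^2\le\Lambda'\psi\chi$ outside $2\pi\mathbb Z$.} We may
suppose $\psi_0(0)=0$. Let $J$ be the greatest common divisor of the indices
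that occur in $\psi_0$ or $\chi_0$. Both functions have period $2\pi/J$, and
their common zeros form the set $\Omega=(2\pi/J)\mathbb Z$. Since $U=V=1$ at
$\omega=0$, the assumed inequality forces $\psi_0/\chi_0\to1$ as $\omega\to0$.
By periodicity the same holds at every point of $\Omega$, and hence
$|U-V|\le\sqrt\Lambda\,\zeta$ on $\Omega$.

Choose $b,b'\ge0$ with $J^2(b-b')=N-M$, and let $\psi_1=1+b\zeta_J$ and
$\chi_1=1+b'\zeta_J$. By \eqref{eq:T}, $T(\psi_1,\chi_1)$ is continuous on
$\R$, vanishes on $2\pi\mathbb Z$, and has modulus at most $\sqrt\Lambda$ on
the rest of $\Omega$. So $|T(\psi_1,\chi_1)|^2\le\Lambda'\psi_1\chi_1$ on an
open periodic neighborhood $O$ of $\Omega$. Let
$(\psi,\chi)=(\psi_0,\chi_0)+t(\psi_1,\chi_1)$ with $t>0$. On $O$, the claim
follows from the linearity of $T$ and
$\sqrt{\psi_0\chi_0}+t\sqrt{\psi_1\chi_1}\le\sqrt{\psi\chi}$. Outside $O$ we
have $|T(\psi,\chi)|\le\sqrt{\Lambda\psi\chi}+O(t)$, while
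$\psi\chi\ge t(\psi_0+\chi_0)$ is at least a fixed positive multiple of $t$.
So the claim holds there for small $t$.

\emph{Step 2: passage to finite sums.} Normalize $\psi(0)=\chi(0)=1$. The even
function $h=(\psi-\chi)/\zeta$ is bounded, by Step~1, \eqref{eq:T} and
$Z=1$ at $\omega=0$. Let $h_n$ be its Fej\'er mean, with Fourier coefficients
$(1-|j|/n)_+\hat h_j$. In the inequality
$|hZ+M\psi-Nz\chi|\le\sqrt{\Lambda'\psi\chi}$, all functions other than $h$ are
uniformly continuous. Averaging against the Fej\'er kernel therefore gives
\begin{equation}\label{eq:fejer}
 |h_nZ+M\psi-Nz\chi|\le\sqrt{\Lambda'\psi\chi}+o(1)\quad\text{uniformly in }\omega.
\end{equation}
The $j$th Fourier coefficients of $\zeta h_n$ and of the $n$th Fej\'er mean of
$\zeta h$ differ by at most $(|\hat h_{j-1}|+|\hat h_{j+1}|)/(4n)$, and both
vanish for $|j|>n$. As $\hat h\in\ell^2$, these differences have sum
$O(n^{-1/2})$. Thus the Fourier coefficients of $\zeta h_n$ converge in
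$\ell^1$ to those of $\psi-\chi$.

Let $\psi^n,\chi^n$ be the partial sums of the series of $\psi,\chi$. The even
trigonometric polynomial $\zeta h_n-(\psi^n-\chi^n)$ vanishes at $0$, so it is
a finite sum $\sum_j\varepsilon_{nj}\zeta_j$, and
$\sum_j|\varepsilon_{nj}|\to0$. Add $|\varepsilon_{nj}|\zeta_j$ to $\psi^n$ if
$\varepsilon_{nj}>0$ and to $\chi^n$ otherwise. This yields multipliers whose
difference is $\zeta h_n$ and which converge uniformly to $\psi$ and $\chi$.
By \eqref{eq:T} and \eqref{eq:fejer}, $\Gamma\le\Lambda'$.
\end{proof}

\begin{proposition}\label{prop:diverge}
If \eqref{eq:admissible} holds and $s>s^*$, then some solvable problem with
$K=\sqrt s\,\mathrm{Id}$ has an unbounded orbit.
\end{proposition}
\begin{proof}
Let $l\ge1$ and $\cX=L^2([0,\pi];\C^l)$, regarded as a real Hilbert space. For
$X,Y\in\cX$ and $r\ge1$, put $x_n=(rz)^nX$ and $y_n=(rz)^nY$, and use
\eqref{eq:graph}. The functions $f_r(\omega)=\re\ip{p_0(\omega)}{u_0(\omega)}$
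and $g_r(\omega)=\re\ip{q_0(\omega)}{v_0(\omega)}$ depend continuously on $r$
in $L^1$. Set $\zeta_\infty=1/2$. By the Riemann--Lebesgue lemma,
\[
 j\mapsto\Bigl(\int_0^\pi\zeta_jf_1\,d\omega,\ \int_0^\pi\zeta_jg_1\,d\omega\Bigr)
\]
is continuous on the compact space $\{1,2,\dots,\infty\}$. As $l,X,Y$ vary,
these maps form a cone $\mathcal C$, which is convex because direct sums
correspond to addition.

We claim that $\mathcal C$ meets the open convex cone of maps with strictly
positive components. If not, the Hahn--Banach theorem provides a nonzero
positive functional that is nonpositive on $\mathcal C$. It is given by two
nonnegative summable sequences of weights. So there are $\psi_0,\chi_0$ of the
form in Lemma~\ref{lem:approx}, not both zero, with
$\int(\psi_0f_1+\chi_0g_1)\le0$ for all $X,Y$. Taking $l=1$ and multiples of
indicator functions of short intervals, we find $\psi_0f+\chi_0g\le0$ for all
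$D,E\in\C$ and $\omega\in(0,\pi]$. By \eqref{eq:form}, this means
$s|T(\psi_0,\chi_0)|^2\le\Theta\psi_0\chi_0$. Lemma~\ref{lem:approx} gives
$\Gamma\le\Theta/s$, contrary to $s>s^*$.

Take $l,X,Y$ as in the claim, so that $(X,Y)\ne0$. The integrals have a
positive minimum over $j$. Hence, for some $r>1$, we still have
$\int\zeta_jf_r>0$ and $\int\zeta_jg_r>0$ for all $j\le\infty$. Then
$\ip{p_n}{u_n}=r^{2n}\int f_r\ge0$, and for $n>m$
\[
 \ip{p_n-p_m}{u_n-u_m}
 =\int_0^\pi\bigl((r^n-r^m)^2+4r^{n+m}\zeta_{n-m}\bigr)f_r\,d\omega\ge0 .
\]
By (F1), the points $(p_n,u_n)$ and $(0,0)$ lie in the graph of a maximally
monotone operator $A$. In the same way, $(q_n,v_n)$ and $(0,0)$ lie in the
graph of a maximally monotone operator $B^{-1}$. The origin solves the
resulting problem, and $(x_n,y_n)$ is an orbit whose norm grows like $r^n$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
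Lemma~\ref{lem:bounds} and Proposition~\ref{prop:diverge} give
\eqref{eq:bounds} and (b). It remains to show that \eqref{eq:admissible} is
necessary. If $A$ and $B^{-1}$ are the normal cone of $\{0\}\subset\R$, then
the origin is the only solution, $x_{n+1}=(1-c)x_n$ and $y_{n+1}=(1-a)y_n$. So
we need $a,c\in(0,2)$. If $\hal+\hga\ne\ha+\hc+2$, then by \eqref{eq:UV} the
angle between $U$ and $V$ is of exact order $\omega$ as $\omega\downarrow0$.
Hence $(|UV|-\re\bar UV)/\zeta^2\to\infty$, and Lemma~\ref{lem:rotation}
applies for every $s>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit} and its corollaries}
We show that under \eqref{eq:cases} the multipliers $1+b\zeta$ and $1+b'\zeta$
already attain $\Gamma_0$. The proof is an alternation argument, as in
Chebyshev approximation.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
By Lemmas~\ref{lem:bounds} and~\ref{lem:rotation}, the scheme is not convergent
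at level $s_0$. So it suffices to prove $\Gamma\le\Gamma_0$. We use
$\zeta\in[0,1]$ as the variable. For real $m$ with $\rho:=1+m\zeta>0$, let
\[
 \Phi(\zeta,m)=\frac{(1-\zeta)(m+\rho M-N)^2+\zeta(km-\rho M-N)^2}{\rho}.
\]
Since $Z=e^{i\omega/2}(\cos\frac\omega2+ik\sin\frac\omega2)$, equation
\eqref{eq:T} gives $\Phi=|\rho U-V|^2/(\rho\zeta^2)$ for $\zeta>0$. With
$\mu=\hc\hal=M-k$ and $\nu=\ha\hga=N+k$,
\[
 \Phi(0,m)=(m+M-N)^2,\qquad \Phi(1,m)=(\nu+\rho\mu)^2/\rho .
\]
Each $\Phi(\zeta,\cdot)$ is convex, with infimum at most $\Gamma_0$ by
\eqref{eq:pointwise}. Therefore $\partial_m\Phi\ne0$ wherever $\Phi>\Gamma_0$.
For $b,b'\ge0$ put
\[
 m(\zeta)=\frac{b-b'}{1+b'\zeta},\qquad
 \Lambda(b,b')=\max_{0\le\zeta\le1}\Phi(\zeta,m(\zeta)).
\]
Here $\rho=(1+b\zeta)/(1+b'\zeta)$, so $\Gamma\le\Lambda(b,b')$.

\emph{Step 1: a minimizer.} Along a minimizing sequence, $b-b'$ is bounded, as
one sees at $\zeta=0$. If $b'\to\infty$ along a subsequence, then
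$m(\zeta)\to0$ for each $\zeta>0$, and $(0,0)$ is a minimizer. Otherwise the
sequence is bounded. In both cases there is a minimizer $(b,b')$, with value
$\Lambda$, say. Interchanging $(a,\alpha)$ and $(c,\gamma)$ preserves the
hypotheses and replaces $(U,V)$ by $(z\bar V,z\bar U)$. We may thus assume
$b\ge b'$. Suppose, for a contradiction, that $\Lambda>\Gamma_0$.

\emph{Step 2: alternation.} Call $\zeta$ active if
$\Phi(\zeta,m(\zeta))=\Lambda$. By compactness, no feasible direction of
perturbation of $(b,b')$ can make the derivative of $\Phi$ negative at all
active points. Increasing $b$ increases $m$ at every point, and increasing $b'$
decreases it. Hence $\partial_m\Phi$ takes both signs on the active set. As it
does not vanish there, not all of $[0,1]$ is active. The function
\[
 P(\zeta)=(1+b\zeta)(1+b'\zeta)\bigl(\Phi(\zeta,m(\zeta))-\Lambda\bigr)
\]
is thus a nonzero polynomial of degree at most $3$, and $P\le0$ on $[0,1]$.
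Its zeros in $(0,1)$ are multiple, so there are exactly two active points. This
excludes $b=b'$, since $\Phi(\zeta,0)$ is affine.

For $b>b'$, the functions $1/m$ are exactly the functions
$\lambda_0+\lambda_1\zeta$ with $\lambda_0>0$ and $\lambda_1\ge0$. If $b'>0$,
we could move the values of $m$ at the two active points independently. So
$b'=0$. Now $P$ has degree at most $2$. Hence the active points are $0$ and
$1$, and the coefficient of $\zeta^2$ in $P$ is positive:
\begin{equation}\label{eq:lead}
 bM\bigl(bM+4N-2(1+k)b\bigr)=bM\bigl(4N-(1-\hc)(1+\hal)b\bigr)>0 .
\end{equation}
Moving $(\lambda_0,\lambda_1)$ in the feasible direction $(-1,2)$ increases
$m(0)$ and decreases $m(1)$. Consequently $\partial_m\Phi$ is positive at
$\zeta=0$ and negative at $\zeta=1$. With $w=\sqrt{1+b}>1$, we have found
\begin{equation}\label{eq:bad}
 w^2|\mu|<|\nu|,\qquad b+M-N=\sqrt\Lambda=|\nu/w+\mu w| .
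\end{equation}

\emph{Step 3: exclusion of \eqref{eq:lead} and \eqref{eq:bad}.} If
$\gamma\le c$, then $\hga\le1<\hal$ and $N\le0<M$. This gives
$\sqrt\Lambda>|M|+|N|=\sqrt{\Lambda(0,0)}$, which is impossible. So $\hga>1$
and $N,\nu>0$. By \eqref{eq:bad}, $w$ is a zero of
\[
 \varphi(t)=t^2-1+M-N-\nu/t-\mu t .
\]

Suppose that $\alpha\le a$, that is, $\hal\le1$ and $M\le0$. Then
\eqref{eq:lead} gives
\begin{equation}\label{eq:lead2}
 (1-\hc)(1+\hal)b>4N=4(\ha+1)(\hga-1)>0 .
\end{equation}
If $\hal<-1$, then $\hc>1$ and $\hga>3$, and the left-hand side is less than
$|\mu|w^2<\ha\hga<4N$. Hence $-1<\hal\le1$ and $\hc<1$. Then $\mu<1$, so
$\varphi$ is strictly increasing on $[1,\infty)$. Moreover
$\varphi(\hga)=M-\hga(k+\mu)=(1-\hga)M\ge0$. Therefore $w\le\hga$ and
$b\le\hga^2-1$, and \eqref{eq:lead2} yields
\begin{align*}
 4(\ha+1)&<(1-\hc)(1+\hal)(1+\hga)
 =(1-\hc)\bigl((1+\hal)(\ha+\hc)+(1+\hal)(3-\hal)\bigr)\\
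 &\le(1-\hc)(2\ha+2\hc+4)\le2\ha+4,
\end{align*}
a contradiction.

It remains to consider $\hal,\hga>1$, where $c\le1$ or $a=c$ by
\eqref{eq:cases}. Now $0<\mu<\nu$. From \eqref{eq:bad}, $M-N=\mu-\nu+2k$ and
$\nu/w+\mu w\ge2\sqrt{\mu\nu}$, we get
\begin{equation}\label{eq:last}
 \frac{\nu-\mu}{\mu}>b\ge\nu-\mu-2k+2\sqrt{\mu\nu}.
\end{equation}
If $c\le1$, then $\mu\ge\hal>1$, and \eqref{eq:last} implies $k>\sqrt{\mu\nu}$.
But $k<\hal\le\mu$ and $k<\ha<\nu$. If $a=c$, then
$(\nu-\mu)/\mu=(\hga-\hal)/\hal<\hga-\hal=-2k$, which again contradicts
\eqref{eq:last}. Thus $\Gamma\le\Lambda\le\Gamma_0$.
\end{proof}

For the corollaries, note that for $W\in\C$ and $\Lambda>0$,
\begin{equation}\label{eq:parabola}
 2(|W|-\re W)\le\Lambda\iff\Lambda\re W+\Lambda^2/4-(\im W)^2\ge0,
\end{equation}
and that equality holds on one side exactly when it holds on the other.

\begin{proof}[Proof of Corollary~\ref{cor:triangle}]
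Here $\hal=1$ and $\hga=\ha+\hc+1$, and Theorem~\ref{thm:explicit} applies. The
numbers
\[
 (1+\hc,\ 1+\ha,\ \ha+\hc)=\tfrac2{ac}\,(a,c,d)
\]
satisfy the strict triangle inequalities. Order them as
$\ell_1\le\ell_2\le\ell_3$, and let $\vartheta_i$ be the angle opposite
$\ell_i$. Put $\Pi=\ell_1\ell_2\ell_3$ and $\Sigma=\frac12\sum_i\ell_i^2$. By
Heron's formula, the area $S$ satisfies $S^2=\ha\hc\hga$. With
$t=\cot(\omega/2)\in[0,\infty)$, equation \eqref{eq:product} becomes
\[
 W:=\bar UV/\zeta^2=(t+i)(t+i\ha)(t+i\hc)(t-i\hga)=t^4+\Sigma t^2-S^2+i\Pi t .
\]
Let $\delta=2\Delta/(ac)$. For $\Lambda=\Pi^2/\delta^2$, the right-hand
inequality in \eqref{eq:parabola} reads
\[
 t^4+(\Sigma-\delta^2)t^2+\frac{\Pi^2}{4\delta^2}-S^2\ge0 .
\]
If the triangle is obtuse, then $\delta=\ell_3$, and the polynomial equals
$(t^2+\frac12\ell_1\ell_2\cos\vartheta_3)^2$. Otherwise $\delta=\Pi/(2S)$ is
the circumdiameter. Then $\ell_i=\delta\sin\vartheta_i$ and
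$\sum_i\sin^2\vartheta_i=2+2\prod_i\cos\vartheta_i$ show that the polynomial
equals $t^4+\delta^2t^2\prod_i\cos\vartheta_i$. In both cases it is nonnegative
and has a zero in $[0,\infty)$. So $\Gamma_0=\Pi^2/\delta^2$. As
$\Theta=4\ha\hc(\ha+1)(\hc+1)$,
\[
 s_0=\frac{4\ha\hc}{(\ha+1)(\hc+1)}\cdot\frac{\delta^2}{(\ha+\hc)^2}
 =(2-a)(2-c)\frac{\Delta^2}{d^2}.
\]
In the nonobtuse case $\Gamma_0=4S^2$, and
$s_0=(\ha+1)(\hc+1)/\hga=4/(2a+2c-ac)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unrelaxed}]
Here $\alpha=2-\theta$, $\gamma=1+\theta$ and $\Theta=16$, and
Theorem~\ref{thm:explicit} applies. By \eqref{eq:product}, $\bar UV=z^2H$ with
$H=1-4(1+\theta-\theta^2)\zeta-2i\sin\omega$. For every $\theta$,
\[
 |UV|-\re\bar UV\ge\re(\bar z^2H)-\re(z^2H)=-4\sin2\omega\sin\omega
 =32\zeta(1-\zeta)(2\zeta-1).
\]
Let $r=\sqrt2-1$. Taking $\zeta=1/\sqrt2$ gives $\Gamma_0\ge64r^2$, that is,
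$s_0\le(3+2\sqrt2)/4$. For the stated $\theta$ we have
$4(\theta-\theta^2)=-2r^2$, and hence
\[
 \re\bar UV=1+(4+2r^2)\zeta-8(1+2r^2)\zeta^2+16r^2\zeta^3,\qquad
 \im\bar UV=4\zeta(1+r^2-2r^2\zeta)\sin\omega .
\]
Put $W=\bar UV/\zeta^2$ and $\Lambda=64r^2$. Using
$\sin^2\omega=4\zeta(1-\zeta)$ and expanding, we obtain
\[
 \zeta^2\bigl(\Lambda\re W+\Lambda^2/4-(\im W)^2\bigr)
 =128r^2\bigl(\zeta-\tfrac1{\sqrt2}\bigr)^2\bigl((1-r\zeta)^2+r^2\zeta^2\bigr)\ge0 .
\]
By \eqref{eq:parabola}, $\Gamma_0=64r^2$.
\end{proof}

\subsection{Parameters for which the two thresholds differ}
Outside \eqref{eq:cases}, a superposition of frequencies can be strictly worse
than any single frequency.

\begin{proposition}\label{prop:gap}
Fix $c\in(\sqrt2,2)$, and let $\alpha=a+a/c$ and $\gamma=c/a$. For all
sufficiently small $a>0$, condition \eqref{eq:admissible} holds and $s^*<s_0$.
\end{proposition}
\begin{proof}
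We have $\hal=\hc+2$ and $\hga=\ha$, so \eqref{eq:admissible} holds with $k=1$,
$M=4/c^2\in(1,2)$ and $N=\ha^2-1$. Thus $U=z+M\zeta$ and $V=z(1+N\zeta)$, where
$1+N\zeta=1-\zeta+\ha^2\zeta$. If we write $\psi=(1+N\zeta)\rho\chi$, the first
quotient in \eqref{eq:Gamma} equals
\[
 (1+N\zeta)H(\omega,\rho),\qquad H(\omega,\rho)=\frac{|\rho U-z|^2}{\rho\zeta^2}.
\]
The function $H$ does not depend on $a$. It satisfies $H(\omega,1)=M^2$ and
$\min_\rho H(\pi,\rho)=4(M-1)<M^2$. Use the minimizing $\rho$ near $\pi$ and
$\rho=1$ elsewhere. By \eqref{eq:pointwise}, there is $\kappa<1$ such that
$\Gamma_0<\kappa\ha^2M^2$ for all small $a$.

Suppose that also $\Gamma<\kappa\ha^2M^2$. Then some pair of multipliers
satisfies $\zeta H(\omega,\rho(\omega))\le\kappa M^2$. This inequality has two
consequences, with constants independent of $a$. First,
$\rho(\omega)=1+O(\omega)$ as $\omega\to0$. Second, $\rho\ge1+\delta$ on an
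interval $I=[\pi-\delta,\pi]$ for some $\delta>0$. Indeed, $H(\omega,\cdot)$
decreases on $(0,1/|U|)$, while $U=M-1\in(0,1)$ at $\omega=\pi$ and
$H(\pi,1)>\kappa M^2$.

Let $[\,\cdot\,]_I$ denote the mean over $I$, and $[\,\cdot\,]_\varepsilon$ the
mean over $[\varepsilon^2,\varepsilon]$ with respect to $d\omega/\omega$. We
claim that, as $\varepsilon\to0$ and uniformly over all multipliers,
\begin{equation}\label{eq:means}
 [\chi]_\varepsilon\le(1+o(1))[\chi]_I,\qquad
 [\psi/\zeta]_I\le(1+o(1))[\psi/\zeta]_\varepsilon .
\end{equation}
This is clear for the constant term, so it suffices to check it for $\zeta_j$,
uniformly in $j$. The integrals of $\cos t/t$ over compact subintervals of
$(0,\infty)$ are bounded below. Hence $[\zeta_j]_\varepsilon\le\frac12+o(1)$
uniformly in $j$. Moreover, $[\zeta_j]_\varepsilon\to0$ for fixed $j$, and
$0<[\zeta_j]_I\to\frac12$ as $j\to\infty$. This proves the first inequality.
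For fixed $j$, we have $[\zeta_j/\zeta]_\varepsilon\to j^2\ge[\zeta_j/\zeta]_I$.
To treat large $j$, note that $[\zeta_j/\zeta]_I\le[1/\zeta]_I$. On the other
hand, $[\zeta_j/\zeta]_\varepsilon\ge4j^2/\pi^2$ if $j\varepsilon\le1$. If
$j\varepsilon>1$, integration over $[\varepsilon/2,\varepsilon]$ bounds it below
by a fixed positive multiple of $\varepsilon^{-2}/\log(1/\varepsilon)$. This
proves the second inequality.

If $a$ is so small that $1+N\zeta\le(1+\varepsilon)\ha^2\zeta$ on
$[\varepsilon^2,\varepsilon]$, then \eqref{eq:means} gives
\[
 (1+\delta)[\chi]_I\le[\rho\chi]_I\le\ha^{-2}[\psi/\zeta]_I
 \le(1+o(1))[\rho\chi]_\varepsilon\le(1+o(1))[\chi]_I .
\]
For a sufficiently small $\varepsilon$, chosen independently of $a$, this is a
contradiction. Hence $\Gamma>\Gamma_0$ for small $a$.
\end{proof}

\subsection{Application to convex optimization}\label{sec:convex}
Let $A=\partial F$ and $B=\partial G$, where $F$ and $G$ are proper, convex and
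lower semicontinuous, and let $\mathcal L(x;y)=\ip{Lx}{y}+F(x)-G^*(y)$. The
ergodic $O(1/n)$ rate proved in \cite{BRAKO} under \eqref{eq:old} extends to
the whole region of Theorem~\ref{thm:main}(a).

\begin{theorem}
Under the assumptions of Theorem~\ref{thm:main}(a), each orbit has a constant
$C$ such that, for all $n\ge1$, $x\in\operatorname{dom}F$ and
$y\in\operatorname{dom}G^*$,
\[
 \mathcal L\Bigl(\frac1n\sum_{j=1}^np_j;\,y\Bigr)
 -\mathcal L\Bigl(x;\,\frac1n\sum_{j=1}^nq_j\Bigr)
 \le\frac{C(1+\norm x+\norm y)}{n}.
\]
\end{theorem}
\begin{proof}
Normalize $\sigma=\tau=1$ as before. Let $Q_j(x,y)$ be the quantity $Q_j$ formed
from the sequences $(x_j-x)$ and $(y_j-y)$. The subgradient inequalities and
Lemma~\ref{lem:energy}, applied to these sequences, give
\begin{align*}
 \mathcal L(p_j;y)-\mathcal L(x;q_j)
 &\le\ip{p_j-x}{u_j+K^*y}+\ip{q_j-y}{v_j-Kx}\\
 &=Q_j(x,y)-Q_{j+1}(x,y)-R_j .
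\end{align*}
The numbers $R_j$ do not depend on $(x,y)$ and are absolutely summable. The
difference $Q_1(x,y)-Q_{n+1}(x,y)$ is affine in $(x,y)$, and its coefficients
are bounded in $n$ because the orbit is bounded. Sum over $j$ and apply
Jensen's inequality.
\end{proof}

\begin{remark}
In the nonobtuse case, the bound of Corollary~\ref{cor:triangle} is sharp for
convex optimization as well. Take $F=G^*=0$ on $\R$ and $K=\sqrt s$. Then
$(x_n,y_n)=(-1)^n(X,Y)$ is an orbit if $-2X=c\sqrt s\,Y$ and
$-2Y=a\hga\sqrt s\,X$. This system has a nonzero solution for
$s=4/(2a+2c-ac)$.
\end{remark}

\section{Conclusions and future work}\label{sec:conclusions}
We have determined which parameters make the scheme \eqref{eq:scheme}
convergent for all monotone inclusions, together with their exact step-size
thresholds. The two equations imposed in \cite{BRAKO} can be replaced by the
single equation in \eqref{eq:admissible}, and that equation cannot be dropped.
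A training procedure restricted to convergent solvers thus gains one parameter
and a larger range of steps. The following questions remain.
\begin{itemize}
\item When none of the conditions \eqref{eq:cases} holds, we know $s^*$ only
  through \eqref{eq:Gamma} and \eqref{eq:bounds}. Is there a simpler
  expression? If $s^*<s_0$, is the scheme convergent at the level $s^*$ itself?
\item For subdifferentials, the equation in \eqref{eq:admissible} is not
  necessary \cite{BUG,Upadhyaya}. What is the convergence region of
  \eqref{eq:scheme} for this smaller class of problems?
\end{itemize}

\end{document}
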